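# Accelerating Leave-one-out Cross-validation by Folding: Dimension-free Bounds for Convex Penalties under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the discrepancy between $K$-fold and leave-one-out (LOO) cross-validation for linear regression with an arbitrary fixed measurement matrix and an arbitrary convex penalty, such as the sum of $\ell_1$ and total variation terms. The noise is white Gaussian, and the data are assigned to folds independently at random. The discrepancy is measured by a backward error: the perturbation of the LOO problem needed to reproduce a $K$-fold prediction. If the expected $K$-fold error per datum is bounded in noise units, the mean truncated backward error is $O(1/\log K)$. If the held-out predictions stay within a bounded number of noise standard deviations of the noiseless data, the mean square backward error is $O(\log K/K)$, which is sharp up to the logarithm. Neither bound depends on the problem size or requires smoothness or strong convexity. When the residuals do not accumulate at zero, the predictions themselves are close. A lower bound shows that no procedure making $K$ calls to a solver improves on the first rate.

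## 1 Introduction

Many reconstruction problems in science are solved by fitting a large linear model under a convex penalty. The $\ell_1$ norm [1] and the total variation (TV) [2] are standard choices in imaging. Their weights are commonly selected by cross-validation (CV). The LOO version disturbs the data least, but it requires one fit for each of the $M$ measurements.

Obuchi, Ikeda, Akiyama and Kabashima [3], extending [4], derived a perturbative formula for the LOO error of $\ell_1$+TV regression, and tested it against 10-fold CV on simulated black-hole observations. They pointed out two limitations. The perturbation is not justified for sparse measurement matrices, and the cubic cost of the Hessian inversion calls for a different method in very large systems. Their test also raises a question: when the matrix is fixed by an instrument, why should deleting a whole fold have the same effect on a prediction as deleting one datum?

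Formulas of this type have since been justified for random designs [5–8], including general strongly convex penalties with Gaussian designs [7]. Deterministic guarantees [9] rely on curvature, and are informative when each datum has little influence. The cost of the formula can be reduced by randomization [10], which retains its linearization. The theory of $K$-fold CV mostly assumes independent, identically distributed rows [11, 12]. For fixed designs, risk bounds are known for particular cross-validated estimators [13, 14], but they do not compare $K$-fold with LOO CV. We know of no dimension-free comparison that covers arbitrary matrices and convex penalties.

In this paper we give such a comparison, for white Gaussian noise and independently assigned folds. The results, in noise units, are as follows.

- If the expected $K$-fold error per datum is bounded, the $K$-fold predictions solve the LOO problems with mean truncated backward error $O(1/\log K)$ (Theorem 1).
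- If the held-out predictions are within a bounded distance of the noiseless data, the mean square backward error is $O(\log K/K)$ (Theorem 2).
- No procedure making $K$ solver calls improves on the first rate. For well-conditioned problems and $M\ge72K$, the largest prediction bias that $K$ calls can always handle is $\sqrt{2\log K}+O(1)$, and $K$-fold CV attains it (Theorem 3).
- If the held-out predictions are within a bounded distance of the noiseless data and the residuals do not accumulate at zero, a single fit estimates the LOO error per datum to within $O((\log M/M)^{1/4})$ (Corollary 4).

No Hessian is inverted, and the matrix may be sparse. The proofs rest on the fact that a datum with zero residual has, in effect, already been left out, and that the noise keeps producing residuals near zero.

## 2 Problem setting

Let $A\in\mathbb R^{M\times N}$ be any matrix, with rows $a_\mu^\top$. The data are $y=\theta+\xi$, where $\theta\in\mathbb R^M$ is arbitrary and $\xi$ is standard Gaussian. Other noise levels reduce to this one by rescaling. Let $R:\mathbb R^N\to\mathbb R\cup\{\infty\}$ be a proper, closed, convex penalty that does not depend on $y$. For $S\subset\{1,\dots,M\}$, define
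$$
\hat x^S\in\operatorname*{arg\,min}_x\Big\{\frac12\sum_{\mu\notin S}(y_\mu-a_\mu^\top x)^2+R(x)\Big\},\qquad t^S_\mu=a_\mu^\top\hat x^S. \tag{1}
$$
We assume that minimizers exist, as they do for coercive $R$, and select one as a measurable function of the retained data.

Each index is assigned to one of $K\ge2$ folds, uniformly and independently of everything else. The LOO prediction is $t_\mu=t_\mu^{\{\mu\}}$. The $K$-fold prediction $\tilde t_\mu$ is $t^S_\mu$ with $S$ the fold containing $\mu$. The two CV errors are
$$
\mathcal E_{\rm LOO}=\frac12\sum_\mu(y_\mu-t_\mu)^2,\qquad \mathcal E_K=\frac12\sum_\mu(y_\mu-\tilde t_\mu)^2 .
$$
We write $p=1/K$ and $\langle X_\mu\rangle=M^{-1}\sum_\mu\mathbb EX_\mu$. The standard Gaussian measure, density and distribution function are $\gamma$, $\varphi$ and $F$, and $\bar F=1-F$. The letters $c,C$ denote positive absolute constants.

Let $r(y)=y-A\hat x^{\emptyset}$ be the residual of the full fit. Let $g_\mu(s)$ be the value of $r_\mu$ when $y_\mu$ is replaced by $s$. The following facts are elementary; part (b) is the leaving-out lemma of Craven and Wahba [15].

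**Lemma 1.**

(a) For all $y,z$, we have $\|r(y)-r(z)\|^2\le(r(y)-r(z))\cdot(y-z)$. Hence $g_\mu$ is nondecreasing and 1-Lipschitz, and $\|\nabla r_\mu\|^2\le\partial_\mu r_\mu$ almost everywhere.

(b) Let $y^S$ be $y$ with $y_\mu$ replaced by $t^S_\mu$ for $\mu\in S$. Then $r^S:=r(y^S)$ vanishes on $S$ and equals $y_\mu-t^S_\mu$ off $S$. In particular, $g_\mu(t_\mu)=0$.

(c) If $\mu\notin S$ and $y_\mu$ lies between $t_\mu$ and $t_\mu^{S\cup\{\mu\}}$, then $r_\mu r^S_\mu\le0$.

(d) Suppose that $R(x)-\frac12x^\top Qx$ is convex for some $Q\succeq0$, and that $a_\mu a_\mu^\top\preceq\ell\,(A^\top A+Q)$ for all $\mu$, with $\ell<1$. Then every $g_\mu$ has slope at least $1-\ell$.

*Proof.* The optimality condition is $A^\top r\in\partial R(\hat x^\emptyset)$. Monotonicity of $\partial R$ gives the inequality in (a), and shows that $r$ does not depend on the selected minimizer. The inequality says that $2r-\mathrm{id}$ is 1-Lipschitz. Thus $\|2\nabla r_\mu-e_\mu\|\le1$, where $e_\mu$ is the coordinate vector, and this is the gradient bound.

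The vector $\hat x^S$ satisfies the full optimality condition for the data $y^S$, which proves (b).

Apply (a) and (b) to the system without the rows in $S$. They show that $r^S_\mu$ is nondecreasing in $y_\mu$ and vanishes at $y_\mu=t_\mu^{S\cup\{\mu\}}$. This proves (c).

For (d), let the minimizer change by $d$ when $y_\mu$ increases by $\delta>0$. Monotonicity gives $d^\top(A^\top A+Q)d\le\delta\,a_\mu^\top d$, so $a_\mu^\top d\le\ell\delta$. ∎

The LOO prediction need not be unique. For example, take $R=\lambda\|x\|_1$ and rows $(1,1)$ and $(1,-1)$. Every number of modulus at most $(|y_1|-\lambda)_+$ is then an LOO prediction of $y_2$. We therefore measure accuracy by the **backward error**
$$
h_\mu=g_\mu(\tilde t_\mu).
$$
To interpret it, let $x'$ be the full fit with $y_\mu$ replaced by $\tilde t_\mu$. By the optimality condition, $x'$ exactly minimizes the $\mu$th LOO cost perturbed by $-h_\mu a_\mu^\top x$, and it predicts $\tilde t_\mu-h_\mu$. In particular, $h_\mu=0$ if and only if $\tilde t_\mu$ is an exact LOO prediction.

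We always have $|h_\mu|\le|\tilde t_\mu-t_\mu|$. Under the leverage bound of Lemma 1(d), we also have
$$
|\tilde t_\mu-t_\mu|\le|h_\mu|/(1-\ell). \tag{2}
$$
A weaker condition is enough to control the predictions in mean:
$$
\langle \mathbf 1(|r_\mu|\le\eta)\rangle\le L\eta\quad\text{for all }\eta>0. \tag{N}
$$
It says that the expected histogram of the residuals has no spike at zero. The leverage bound implies (N) with $L=1/(1-\ell)$. We assume (N) only where we say so.

## 3 Approximation bound for general systems

Deleting a fold typically changes the residual vector by $O(M/K)$ in squared norm. This alone is insufficient, because the whole change could sit on the $M/K$ deleted coordinates, which are the ones CV uses. We instead read off the discrepancy from the retained coordinates, in two steps.

In this section and the next, we subtract $\theta$ from the data and the predictions. This preserves the properties in Lemma 1 and makes $y$ standard Gaussian. We let $S$ be the first fold. Conditionally on either $\mu\in S$ or $\mu\notin S$, the set $S\cup\{\mu\}$ has the law of the fold containing $\mu$.

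The first step relates the discrepancy to changes of sign. Let $I_\mu$ be the interval with endpoints $t_\mu$ and $\tilde t_\mu$. Neither $I_\mu$ nor the function $g_\mu$ depends on $y_\mu$. Therefore
$$
m(\eta):=\big\langle\gamma\{s\in I_\mu:|g_\mu(s)|>\eta\}\big\rangle=\big\langle\mathbf 1(y_\mu\in I_\mu,\ |r_\mu|>\eta)\big\rangle ,
$$
and Lemma 1(c) gives
$$
m(\eta)\le\frac1{1-p}\big\langle\mathbf 1(\mu\notin S,\ r_\mu r_\mu^S\le0,\ |r_\mu|>\eta)\big\rangle. \tag{3}
$$

Suppose that $|h_\mu|>2\eta$. Since $g_\mu$ is 1-Lipschitz and vanishes at $t_\mu$, the interval $I_\mu$ contains an interval of length $\eta$, adjacent to $\tilde t_\mu$, on which $|g_\mu|>\eta$. Hence, for $b>0$ and $0<\eta\le1$,
$$
\big\langle\mathbf 1(|h_\mu|>2\eta,\ |\tilde t_\mu|\le b)\big\rangle\le\frac{m(\eta)}{\eta\,\varphi(b+1)}. \tag{4}
$$
Under (N), we also have
$$
\langle\gamma(I_\mu)\rangle\le L\eta+m(\eta)\quad\text{for all }\eta>0. \tag{5}
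$$

The second step bounds $m$. Lemma 1(a), applied to $y$ and $y^S$, gives
$$
\sum_{\mu\notin S}(r_\mu-r_\mu^S)^2\le\sum_{\mu\in S}r_\mu\,(y_\mu-t^S_\mu-r_\mu)\le\frac14\sum_{\mu\in S}(y_\mu-t_\mu^S)^2 .
$$
Put $B=2\,\mathbb E\mathcal E_K/M=1+\langle\tilde t_\mu^2\rangle$. The right side has expectation $pMB/4$. On the event in (3) we have $|r_\mu-r^S_\mu|>\eta$, so Markov's inequality yields
$$
m(\eta)\le\frac{B}{K\eta^2}. \tag{6}
$$

Insert (6) into (4) and integrate, using $\int_0^\infty\min(1,a^3/u^3)\,du=3a/2$. This gives
$$
\big\langle\min(|h_\mu|,1)\,\mathbf 1(|\tilde t_\mu|\le b)\big\rangle\le3\Big(\frac B{K\varphi(b+1)}\Big)^{1/3}.
$$
Similarly, (5) and (6) with $\eta=K^{-1/3}$ give
$$
\big\langle\min(|\tilde t_\mu-t_\mu|,1)\,\mathbf 1(|\tilde t_\mu|\le b)\big\rangle\le\frac{\langle\gamma(I_\mu)\rangle}{\varphi(b+1)}\le\frac{L+B}{K^{1/3}\varphi(b+1)} .
$$
For $b=\frac12\sqrt{\log K}$, we have $\varphi(b+1)\ge cK^{-1/4}$ and $\langle\mathbf 1(|\tilde t_\mu|>b)\rangle\le4B/\log K$. Restoring $\theta$, we have proved the first main result.

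**Theorem 1.** *For every $A$, $R$ and $\theta$, let $B=2\,\mathbb E\mathcal E_K/M$. For every $b>0$,*
$$
\langle\min(|h_\mu|,1)\rangle\le3\Big(\frac B{K\varphi(b+1)}\Big)^{1/3}+\big\langle\mathbf 1(|\tilde t_\mu-\theta_\mu|>b)\big\rangle. \tag{7}
$$
*In particular, $\langle\min(|h_\mu|,1)\rangle\le CB/\log K$. If (N) holds, then*
$$
\langle\min(|\tilde t_\mu-t_\mu|,1)\rangle\le C(B+L)/\log K .
$$

## 4 Handling the deleted fold

For bounded predictions, (7) gives errors of order $K^{-1/3}$. We now improve this to order $K^{-1/2}$, up to a logarithm. The idea is to imitate the deletion of $S$ by another realization of the noise. We construct an exactly Gaussian vector $Z$ that nearly equals $y$ off $S$ and has small residuals on $S$.

Fix $b\ge1$, and let $C_b$ denote any constant bounded by $e^{Cb^2}$. Define
$$
\vartheta(s)=(|s|-b)_+,\qquad\tau^2=\langle\vartheta(t_\mu)^2+\vartheta(\tilde t_\mu)^2\rangle,\qquad\varepsilon^2=p\log K+\tau^2 .
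$$
We may assume $\tau<\infty$. Put $\alpha=F(-b)$ and $w=\sqrt p$, and assume for now that $w\le\alpha/2$.

### 4.1 A rearrangement of the noise

For $t\in[-b,b]$, let $W_t$ be the interval with left endpoint $t$ and Gaussian measure $w$. Let $\nu_t=\gamma(\,\cdot\mid W_t)$. The probability measure $(\gamma-p\nu_t)/(1-p)$ has a positive density; let $T_t$ be the increasing map that transports $\gamma$ to it. The Markov operator
$$
Pf=p\int f\,d\nu_t+(1-p)\,f\circ T_t
$$
then preserves $\gamma$.

**Lemma 2.** *The length of $W_t$ is at most $C_bw$, and $|T_t(s)-s|\le C_bp$ for all $s$. Every Lipschitz $f$ satisfies $\|f-Pf\|_{L^2(\gamma)}\le C_bp\,\|f'\|_{L^2(\gamma)}$.*

*Proof.* We use the Mills ratio bound $F\bar F\le2\varphi$. On $W_t$, both $F$ and $\bar F$ are at least $\alpha/2$. Hence $\varphi\ge\alpha/8$ there, which gives the length bound.

Write $T=T_t$, and let $V$ be the distribution function of $\nu_t$. Then $V\le F/\alpha$ and $1-V\le2\bar F/\alpha$. By the definition of $T$,
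$$
(1-p)F(s)=F(Ts)-pV(Ts),\qquad(1-p)\bar F(s)=\bar F(Ts)-p\,(1-V(Ts)).
$$
With $\Lambda=\log(F/\bar F)$, it follows that
$$
|\Lambda(Ts)-\Lambda(s)|\le-\log(1-2p/\alpha)\le\kappa:=4p/\alpha\le1 .
$$
Since $\Lambda'=\varphi/(F\bar F)\ge1/2$, we get $|Ts-s|\le2\kappa$.

If $u$ lies between $s$ and $Ts$, then $|\Lambda(s)-\Lambda(u)|\le\kappa$. We have $dF/d\Lambda=F\bar F$ and $|d\log(F\bar F)/d\Lambda|\le1$. For fixed $u$, the set of such $s$ therefore has Gaussian measure at most $C\kappa\varphi(u)$. Cauchy–Schwarz and Fubini give
$$
\|f-f\circ T\|_{L^2(\gamma)}^2\le2\kappa\int f'(u)^2\,C\kappa\,\varphi(u)\,du .
$$

Finally, for $s\in W_t$,
$$
\Big|f(s)-\int f\,d\gamma\Big|=\Big|\int f'(u)\big(F(u)-\mathbf 1(u>s)\big)du\Big|\le\frac2\alpha\int|f'|\,F\bar F\,du\le\frac4\alpha\|f'\|_{L^2(\gamma)}.
$$
With the Gaussian Poincaré inequality $\operatorname{Var}_\gamma f\le\|f'\|^2_{L^2(\gamma)}$, this gives $\|f-\int f\,d\nu_t\|_{L^2(\gamma)}\le C_b\|f'\|_{L^2(\gamma)}$. The two estimates prove the last claim. ∎

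We now update the coordinates one at a time, as in Marton's couplings [16]. Start from $Y^0=y$. At step $k=1,\dots,M$, let $t$ be the LOO prediction $t_k(Y^{k-1})$, clipped to $[-b,b]$. Change only coordinate $k$:

- if $k\in S$, draw $Y^k_k$ afresh from $\nu_t$;
- if $k\notin S$, set $Y^k_k=T_t(Y^{k-1}_k)$.

The event $k\in S$ is independent of the past, and $t$ does not depend on coordinate $k$. Thus $(Y^k)$ is a Markov chain, and every $Y^k$ is standard Gaussian. Put $Z=Y^M$.

The next lemma shows that the $M$ steps do not accumulate a dimension-dependent error. Its telescoping argument resembles Gao's union bound for successive projections [17].

**Lemma 3.** *For Lipschitz $f:\mathbb R^M\to\mathbb R$ and $0\le j\le M$,*
$$
\mathbb E\,|f(Z)-f(Y^j)|^2\le C_b\,p\;\mathbb E\|\nabla f(y)\|^2 .
$$

*Proof.* Norms and inner products of functions are those of $L^2(\gamma^{\otimes M})$. Let $P_k$ be the operator of step $k$, and let $E_k$ integrate out coordinate $k$. Then $P_kE_k=E_kP_k=E_k$. Set
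$$
u_j=f,\qquad u_k=P_k^*u_{k-1},\qquad v_k=u_{k-1}-E_ku_{k-1}\qquad(k>j).
$$
The decomposition $u_k=E_ku_{k-1}+P_k^*v_k$ is orthogonal.

The resampling part of $P_k\phi$ does not depend on coordinate $k$, and the image of $\gamma$ under $T_t$ is at most $\gamma/(1-p)$. Hence, for every $\phi$,
$$
|(v_k,P_k\phi)|=(1-p)\,|(v_k,\phi\circ T_t)|\le\sqrt{1-p}\,\|v_k\|\,\|\phi\|,
$$
where $T_t$ acts on coordinate $k$. It follows that $\|u_k\|^2\le\|u_{k-1}\|^2-p\|v_k\|^2$.

Let $X=\mathbb E|f(Z)-f(Y^j)|^2=2(f-u_M,f)$. Summing over $k$ gives
$$
p\sum_k\|v_k\|^2\le\|f\|^2-\|u_M\|^2\le X .
$$
On the other hand, $u_{k-1}-u_k=v_k-P_k^*v_k$. Lemma 2, applied with the other coordinates fixed, gives
$$
X=2\sum_k(v_k,f-P_kf)\le2\sqrt{X/p}\;C_b\,p\,\Big(\sum_k\|\partial_kf\|^2\Big)^{1/2}.
$$
Solving for $X$ proves the lemma. ∎

### 4.2 Comparison with the deleted system

We first bound how far a residual moves during the sweep. Lemma 3 with $f=r_\mu$ gives
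$$
\mathbb E|r_\mu(Z)-r_\mu(Y^j)|^2\le C_bp. \tag{8}
$$
Next fix an interval $J$ of length $\eta$. Let $\psi$ be smooth, rising from 0 to 1 across $J$, with $0\le\psi'\le2/\eta$. For $f=\psi(r_\mu)$, Lemma 1(a) gives $\|\nabla f\|^2\le(2/\eta)\,\partial_\mu f$. Integrating in $y_\mu$ gives $\mathbb E\|\nabla f\|^2\le2\varphi(0)/\eta$. Thus
$$
\mathbb P\big(r_\mu(Y^j)\text{ and }r_\mu(Z)\text{ lie on opposite sides of }J\big)\le C_bp/\eta. \tag{9}
$$
This gains a factor $\eta$ over Chebyshev's inequality. It parallels Ledoux's bound on noise sensitivity by Gaussian surface area [18].

We next show that $r(Z)$ is small on $S$. Put $\rho_\mu=r_\mu(Y^\mu)$ and $\rho_\mu'=r_\mu(Z)$. Let $\mathbb E'$ and $\mathbb P'$ denote conditioning on $\mu\in S$. Under this conditioning, $Y^{\mu-1}$ is still standard Gaussian, and
$$
|\rho_\mu|\le C_bw+\vartheta\big(t_\mu(Y^{\mu-1})\big).
$$
Moreover, $Y^\mu$ has density at most $1/w$ relative to the Gaussian measure, and the later transitions are unchanged. Since $p/w=w$, (8) and (9) imply
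$$
\mathbb E'(\rho'_\mu-\rho_\mu)^2\le C_bw,\qquad\mathbb P'\big(2|\rho_\mu|\le u<|\rho_\mu'|\big)\le\min\Big(1,\frac{C_bw}u,\frac{C_bw}{u^2}\Big).
$$
Integrating over $u$ gives $\mathbb E'|\rho'_\mu|\le2\,\mathbb E'|\rho_\mu|+C_bw\log K$. Therefore
$$
\frac1M\sum_\mu\mathbb E'|\rho'_\mu|\le C_b(w\log K+\tau),\qquad\frac1M\sum_\mu\mathbb E'|\rho'_\mu|^2\le C_b(w+\tau^2). \tag{10}
$$

Now apply Lemma 1(a) to $Z$ and $y^S$. Off $S$, their coordinates differ by at most $C_bp$. On $S$, they differ by at most $C_b+\vartheta(t^S_\mu)$, and $r^S$ vanishes. Hence
$$
\|r(Z)-r^S\|^2\le C_bp\sqrt M\,\|r(Z)-r^S\|+\sum_{\mu\in S}|\rho'_\mu|\big(C_b+\vartheta(t^S_\mu)\big).
$$
Absorb the first term by Young's inequality, take expectations, and use (10) with Cauchy–Schwarz. We obtain
$$
\big\langle(r_\mu(Z)-r^S_\mu)^2\big\rangle\le C_b\,p\,(w\log K+\tau+\tau^2)\le C_b\,w\,\varepsilon^2, \tag{11}
$$
where the last step uses $p=w^2$ and $2w\tau\le p+\tau^2$.

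We return to the event in (3), and suppose that $r_\mu>\eta$ and $r_\mu^S\le0$. Either $r_\mu(Z)\le\eta/2$, which is covered by (9) with $j=0$, or $|r_\mu(Z)-r^S_\mu|>\eta/2$, which is covered by (11). The opposite signs are treated in the same way. This gives a second bound on $m$:
$$
m(\eta)\le C_b\Big(\frac p\eta+\frac{w\varepsilon^2}{\eta^2}\Big). \tag{12}
$$

It remains to integrate. Use (4) with $b+1$ in place of $b$, together with $\langle\mathbf 1(|\tilde t_\mu|>b+1)\rangle\le\tau^2$. Then
$$
\langle\min(h_\mu^2,1)\rangle\le\tau^2+4p+\frac8{\varphi(b+2)}\int_w^{1/2}m(\eta)\,d\eta\le C_b\varepsilon^2 .
$$
The truncation can be removed, because
$$
|h_\mu|\le|\tilde t_\mu-t_\mu|\le2b+\vartheta(t_\mu)+\vartheta(\tilde t_\mu) \tag{13}
$$
implies $h_\mu^2\le16b^2\min(h_\mu^2,1)+8\vartheta(t_\mu)^2+8\vartheta(\tilde t_\mu)^2$.

For the predictions, we have $|\tilde t_\mu-t_\mu|\le\gamma(I_\mu)/\varphi(b)+\vartheta(t_\mu)+\vartheta(\tilde t_\mu)$. Under (N), the bounds (5) and (12) with $\eta=\varepsilon$ give $\langle|\tilde t_\mu-t_\mu|\rangle\le C_b(1+L)\varepsilon$.

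In the excluded case $w>\alpha/2$, we have $K\le C_b$, and both conclusions follow directly from (13). This proves the second main result.

**Theorem 2.** *For every $A$, $R$, $\theta$ and $b\ge1$, let*
$$
\tau_b^2=\big\langle(|t_\mu-\theta_\mu|-b)_+^2+(|\tilde t_\mu-\theta_\mu|-b)_+^2\big\rangle .
$$
*Then*
$$
\langle h_\mu^2\rangle\le e^{Cb^2}\Big(\frac{\log K}K+\tau_b^2\Big).
$$
*If (N) holds, then*
$$
\langle|\tilde t_\mu-t_\mu|\rangle\le e^{Cb^2}(1+L)\Big(\frac{\log K}K+\tau_b^2\Big)^{1/2}.
$$

The first bound is sharp in $K$ up to the logarithm, even when $\tau_b=0$. Measure each coordinate of $x$ twice, take $\theta=0$, and let $R=\frac12\|x\|^2$ on $[-1,1]^N$ and $R=\infty$ elsewhere. The LOO prediction is half the companion measurement, clipped to $[-1,1]$. With probability $1/K$ the two measurements share a fold, and then $\tilde t_\mu=0$. By (2) with $\ell=1/3$, we get $\langle h_\mu^2\rangle\ge c/K$.

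## 5 Algorithmic implementation

### 5.1 The necessary number of fits

We ask whether $K$ fits could be put to better use. A *$K$-call procedure* knows $A$, $\theta$ and $y$, and has access to $R$ only through a solver. In each call it chooses a set of rows to delete and arbitrary responses for the other rows, and it receives the exact minimizer in (1). The calls may be adaptive and randomized. The procedure finally outputs estimates $t_\mu^*$ of the LOO predictions. $K$-fold CV is one such procedure.

We construct penalties that hide one sign in each of $n$ LOO predictions, in such a way that a call reveals few of the signs. Let $A=I$, $72K\le n\le M$ and $n_0=n/(4K)$. Fix a smooth function $\zeta$ supported in $(-1,1)$, with $\zeta(s)=s$ for $|s|\le1/2$. Fix a smooth function $\chi$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. For $\omega\in\{\pm1\}^n$, define
$$
q(z)=\sum_{\mu\le n}(2-z_\mu)_+^2,\qquad\Psi_\omega(z)=\chi\Big(\frac{q(z)}{n_0}\Big)\sum_{\mu\le n}\omega_\mu\zeta(z_\mu).
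$$

**The penalties.** Where $q\le2n_0$, at most $2n_0$ of the first $n$ coordinates lie in $[-1,1]$. In that region, the sum in $\Psi_\omega$, its gradient and its Hessian have norms $O(n_0)$, $O(\sqrt{n_0})$ and $O(1)$. Since $\|\nabla q\|=2\sqrt q$, the corresponding norms for the cutoff factor are $O(1)$, $O(n_0^{-1/2})$ and $O(n_0^{-1})$. Thus, for an absolute constant $C_1\ge1$, the gradient $\nabla\Psi_\omega$ is $C_1$-Lipschitz and $|\partial_\mu\Psi_\omega(z)|\le C_1(1+|z_\mu|)$.

Set $c_0=1/(8C_1)$ and
$$
\Phi_\omega=\tfrac14\|\cdot\|^2+c_0\Psi_\omega,\qquad R_\omega=\big(\Phi_\omega^*-\tfrac12\|\cdot\|^2\big)^*,
$$
where the star denotes convex conjugation. The curvature of $\Phi_\omega$ lies in $[3/8,5/8]$, so that of $R_\omega$ lies in $[3/5,5/3]$. The Moreau envelope of $R_\omega$ is $\Phi_\omega$, and hence $r=\nabla\Phi_\omega$. By Lemma 1(b), every held-out prediction $t$ satisfies $|t|/2\le(1+|t|)/8$, that is, $|t|\le1/3$.

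**The LOO predictions.** Take $\theta_\mu=\beta\ge\sqrt{2\log K}+5$ for $\mu\le n$, and $\theta_\mu=0$ otherwise. Then
$$
\mathbb Eq(y)\le\tfrac n2e^{-(\beta-2)^2/2}\le n_0/4 .
$$
With probability at least $1/2$, we therefore have $q(y)\le n_0/2\le n_0-9$. On this event, $g_\mu(s)=s/2+c_0\omega_\mu$ for $|s|\le1/2$ and $\mu\le n$. Consequently, $t_\mu=-2c_0\omega_\mu$.

**The information in a call.** Let $z$ be the submitted responses, completed by zeros on the deleted set. Let $U=\{\mu\le n:|z_\mu|\le1\}$. By Lemma 1(b), the answer is $z'-\nabla\Phi_\omega(z')$, where $z'$ is the unique completion at which $\nabla\Phi_\omega$ vanishes on the deleted set.

- If $|U|>2n_0$, then $\Psi_\omega$ vanishes near $z$. Hence $z'=z$, and the answer does not depend on $\omega$.
- If $|U|\le2n_0$, then $\nabla\Phi_\omega$ depends only on $\omega_U$ at every completion. So does the answer.

Draw $\omega$ uniformly and independently of $y$, and disclose $\omega_U$ whenever the second case occurs. After $K$ calls, at least $n-2Kn_0=n/2$ signs are undisclosed, and they are still uniform. On the event $q(y)\le n_0/2$, each corresponding estimate is wrong by at least $2c_0$ with probability at least $1/2$. Averaging over $\omega$ proves the following.

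**Theorem 3.** *Let $72K\le n\le M$, and take $A$ and $\theta$ as above. For every $K$-call procedure there is a penalty with curvature in $[3/5,5/3]$, whose held-out predictions all lie in $[-1/3,1/3]$, such that*
$$
\mathbb E\,\#\{\mu:|t^*_\mu-t_\mu|\ge c\}\ge n/8 .
$$

These problems satisfy Lemma 1(d) with $\ell=5/8$, so (N) holds and the backward and prediction errors are comparable. Taking $\beta=\sqrt{2\log K}+5$ gives three consequences.

1. Let $M\ge144K\log K$ and $n=\lceil M/(2\log K)\rceil$. Then $B\le C$, while the mean truncated error is at least $c/\log K$. The rate in Theorem 1 is thus optimal among all $K$-call procedures.
2. Let $M\ge72K^2$ and $n=\lceil M/K\rceil$. Then $\tau_1^2\le C\log K/K$, while the mean square error is at least $c/K$. On this class, Theorem 2 is optimal among all $K$-call procedures up to the factor $\log K$.
3. Let $n=M\ge72K$. Then every procedure has error at least $c$ on some problem whose held-out predictions lie within $\sqrt{2\log K}+6$ of $\theta$. In contrast, if they lie within $\sqrt{2\log K}-2$ of $\theta$, the right side of (7) is at most $C(e^{-\sqrt{2\log K}}\log K)^{1/3}$, which tends to zero.

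The third point also shows that the exponential dependence on $b^2$ in Theorem 2 cannot be avoided.

### 5.2 Procedures

To approximate all the LOO predictions, one runs $K$-fold CV. Adding the full fit provides a diagnostic. For folds $S_1,\dots,S_K$, compute
$$
\hat\phi=\frac1{M(K-1)}\sum_{j=1}^K\#\{\mu\notin S_j:r_\mu r_\mu^{S_j}\le0\}.
$$
The argument for (3) gives
$$
\big\langle|F(\tilde t_\mu-\theta_\mu)-F(t_\mu-\theta_\mu)|\big\rangle\le\mathbb E\hat\phi .
$$
Equality holds when the retained residuals are almost surely nonzero, because the two signs then agree outside the interval in Lemma 1(c). The fraction of residuals that change sign thus estimates the distance to LOO, in noise quantiles, without any LOO fit.

If only the LOO error is wanted, one fit suffices:

1. Put each index into $S$ independently with probability $1/K$.
2. Solve (1) for this $S$.
3. Return $\hat{\mathcal E}=\frac K2\sum_{\mu\in S}(y_\mu-t^S_\mu)^2$.

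To bound the error of both methods, define
$$
\Delta=\tfrac12\big\langle|(y_\mu-\tilde t_\mu)^2-(y_\mu-t_\mu)^2|\big\rangle,\qquad D=\big\langle(y_\mu-\tilde t_\mu)^4+(y_\mu-t_\mu)^4\big\rangle .
$$
Replacing $t^S_\mu$ by $t_\mu$ in $\hat{\mathcal E}$ costs at most $M\Delta$ in mean. The resulting sum is unbiased for $\mathcal E_{\rm LOO}$ given $y$, and its expected conditional variance is at most $KMD$. Hence
$$
\frac{\mathbb E|\mathcal E_K-\mathcal E_{\rm LOO}|}M\le\Delta,\qquad\frac{\mathbb E|\hat{\mathcal E}-\mathcal E_{\rm LOO}|}M\le\Delta+\sqrt{\frac{DK}M}. \tag{14}
$$

Put $d_\mu=|\tilde t_\mu-t_\mu|$ and $s_\mu=|y_\mu-\tilde t_\mu|+|y_\mu-t_\mu|\ge d_\mu$. Then
$$
2\Delta\le\langle d_\mu s_\mu\rangle\le\langle\min(d_\mu,1)(s_\mu+s_\mu^2)\rangle\le C\sqrt{D\,\langle\min(d_\mu,1)\rangle}.
$$
If $\tau_b=0$, then $s_\mu\le2|\xi_\mu|+2b$, and $\xi_\mu$ is independent of $d_\mu$. In that case $\Delta\le(1+b)\langle d_\mu\rangle$ and $D\le Cb^4$. Since $B\le\sqrt D$, Theorems 1 and 2 give the following.

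**Corollary 4.** *Assume (N). If $D<\infty$, then (14) holds with $\Delta\le C(D,L)/\sqrt{\log K}$. If $\tau_b=0$, it holds with $\Delta\le C(b,L)\sqrt{\log K/K}$. In the latter case, for $M\ge2$, the single fit with $K=\lceil\sqrt{M\log M}\rceil$ satisfies*
$$
\frac{\mathbb E|\hat{\mathcal E}-\mathcal E_{\rm LOO}|}M\le C(b,L)\Big(\frac{\log M}M\Big)^{1/4}.
$$

For comparison, averaging exact LOO errors at randomly chosen indices generally takes on the order of $\sqrt{M/\log M}$ fits to reach this accuracy.

## 6 Application to total variation imaging

Consider data $y=Ax_0+\sigma\xi$ and the penalty of [3],
$$
R(x)=\lambda_{\ell_1}\|x\|_1+\lambda_TT(x),
$$
where $T$ is the isotropic or anisotropic TV and $\lambda_{\ell_1}>0$. Theorem 1 applies to any $A$, and its bound is uniform over problems with $\mathbb E\mathcal E_K=O(M\sigma^2)$. It requires no stability of the active set or of the clusters of equal pixels.

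Physical constraints, added to $R$ and satisfied by $x_0$, make $\tau_b$ vanish.

- **Denoising, inpainting and deblurring.** If $\|a_\mu\|_1\le1$ and $x\in[0,1]^N$, take $b=\max(1,1/\sigma)$.
- **Interferometry.** Treat real and imaginary parts as separate rows, so that $|A_{\mu i}|\le1$. If $x\ge0$ has total flux at most 1, take $b=\max(1,2/\sigma)$.

In both cases the mean square backward error is at most $C(\sigma)\log K/K$. The constant is independent of the weights, the sampling pattern, the number of pixels and the number of data.

The leverage bound, and hence (2) and Corollary 4, can also be verified in advance in two useful cases. If every row of $A$ occurs at least twice, it holds with $Q=0$ and $\ell=1/2$. For denoising on a grid of size at least $2\times2$, add the square TV $\frac\lambda2x^\top\mathcal Lx$, where $\mathcal L$ is the grid Laplacian. Since $\|\mathcal L\|\le8$ and $\mathcal L_{\mu\mu}\ge2$,
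$$
1-\big((I+\lambda\mathcal L)^{-1}\big)_{\mu\mu}\ge\frac{2\lambda}{1+8\lambda},
$$
so one may take $1-\ell=2\lambda/(1+8\lambda)$.

These results cover cases in which the perturbative formula fails. Let each pixel be measured twice, with $\lambda_T=0$, $x_0=0$ and no constraint. If the two measurements satisfy $|y_1+y_2|<\lambda_{\ell_1}<|y_2|$, the pixel is inactive, and the formula of [3] predicts 0 for $y_1$. The exact LOO prediction has modulus $|y_2|-\lambda_{\ell_1}$. This error affects a fixed fraction of the data however large the system is, whereas the $K$-fold discrepancy tends to zero as $K$ grows, uniformly in the size.

## 7 Conclusion

Under white Gaussian noise, $K$-fold CV approximates LOO CV with a backward error that does not depend on the problem size, for any measurement matrix and any convex penalty, provided the held-out prediction errors are controlled in noise units. Condition (N) converts this into closeness of the predictions, and a fourth-moment bound then gives closeness of the CV errors. Theorem 3 shows that the noise is essential: when it is small enough relative to the prediction bias, order $M$ solver calls can be necessary even for a smooth, strongly convex penalty.

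The proofs of Theorems 1 and 2 use only Lemma 1(a), Lemma 1(c) and the vanishing of $r^S$ on $S$. These properties also hold for any convex loss of the residual whose derivative is 1-Lipschitz and vanishes at zero, such as the Huber loss, with $r$ taken to be that derivative. The two theorems therefore extend to such losses.

The constants are worst-case, and they do not certify a small value such as $K=10$ for a given data set; the diagnostic $\hat\phi$ is better suited to that purpose. Whether the factor $\log K$ in Theorem 2 can be removed remains open.
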